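# The Bellman Function of the Fuller Problem in a Disc Is Differentially Transcendental near Collinear States

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Fuller problem with scalar control and the time-optimal problem for the double integrator with control in a disc are both solved by finite formulas. We ask whether such a formula can exist for the Fuller problem with control in a disc. For small $\varepsilon>0$, the optimal cost from position $e_1$ and velocity $\varepsilon e_2$ turns out to be an analytic function of $\varepsilon$ that satisfies no algebraic differential equation. On an open set containing all non-collinear states near the nonzero collinear ones, the Bellman function, the optimal feedback and the arrival time are nowhere differentially algebraic. On this set, no explicit or implicit formula built from elementary functions and solutions of algebraic ordinary differential equations represents them.

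*Keywords:* optimal control, Fuller problem, control in a disc, Bellman function, differential transcendence

## 1. INTRODUCTION

The singularities of optimal syntheses are usually studied on model problems with a large symmetry group, and some of these models can be solved completely. The best known is Fuller's problem [1], in which the control switches infinitely often before the trajectory comes to rest. Its theory is developed in [2], and its Bellman function is piecewise algebraic [3].

We consider its planar version

$$V(x_0,y_0)=\min\int_0^\infty\frac{\|x\|^2}{2}\,dt:\qquad \dot x=y,\quad \dot y=u,\quad \|u\|\le1, \tag{1}$$

with initial state $(x_0,y_0)\in\mathbb R^2\times\mathbb R^2$. The function $V$ is finite and convex, and

$$V(\nu^2Ox,\nu Oy)=\nu^5V(x,y),\qquad \nu>0,\quad O\in O(2). \tag{2}$$

Two families of optimal trajectories are known explicitly. From a *collinear* state, in which $x$ and $y$ are linearly dependent, the motion is that of the scalar problem. The other family consists of logarithmic spirals [2, 4], which persist in more general systems [5].

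Hildebrand and Chikake Mapungwana [6], whose Bellman function is $-V$, bound $V$ by the cost of the time-optimal trajectory. Their bound is an elementary function of three parameters, determined from the state by three elementary equations. They describe problem (1) itself as not solvable analytically, but do not formulate this as a mathematical statement. Could $V$ have an implicit representation of the same kind that has merely not been found?

To make the question precise, call an analytic function on a connected open subset of $\mathbb R^m$ *differentially algebraic* if the coordinates, the function and all its partial derivatives generate a field of finite transcendence degree over $\mathbb R$. For $m=1$ this means that it satisfies an equation $P(\varepsilon,v,v',\dots,v^{(d)})=0$ with a nonzero polynomial $P$. For $m>1$ a single partial differential equation, such as Bellman's, does not suffice.

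This class contains the elementary functions, as well as Bessel, elliptic and Painlevé functions with fixed parameters. By the chain rule it is closed under arithmetic operations, composition, passage to implicit functions, differentiation and integration of exact differentials; see [7, 8]. It therefore contains the pieces of the scalar Bellman function, and the bound of [6] wherever the parameters depend analytically on the state.

**Theorem 1.** *There is $\varepsilon_0>0$ such that $v(\varepsilon)=V(e_1,\varepsilon e_2)$ is analytic on $(0,\varepsilon_0)$ and is not differentially algebraic on any subinterval. Moreover, for some $k_0,k_1>0$,*

$$\frac{v'(\varepsilon)}{\varepsilon}=k_0+\frac{k_1+o(1)}{\log(1/\varepsilon)},\qquad\varepsilon\downarrow0. \tag{3}$$

**Theorem 2.** *There is an open set $\mathcal B$ of states, invariant under the symmetries (2), with the following properties.*

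(a) *It contains every non-collinear state sufficiently close to a nonzero collinear state.*

(b) *On $\mathcal B$ the function $V$ and the optimal feedback $\hat u$ are analytic, and the arrival time $T$ at the origin is finite.*

(c) *None of $V$, $\hat u$, $T$ is differentially algebraic on any nonempty open subset of $\mathcal B$.*

A differentially algebraic function can thus agree with $V$ only on a null subset of $\mathcal B$, so even a formula with countably many cases is impossible. By (3), $V$ is not of class $C^{2,\alpha}$ near $(e_1,0)$ for any $\alpha>0$.

The closest results we know of are the following. The minimum-time Kepler problem, which also has control in a disc, is not meromorphically Liouville integrable [9]. That theorem concerns first integrals of the whole Hamiltonian system, whereas the Bellman function describes a single invariant manifold. Closed forms are excluded for nonlinear optimal controllers in Witsenhausen's problem in [10]. Logarithmic terms in the passage near a switching point for control in a disc were found in [11], and Section 3 gives a complex-domain version of this effect. One logarithm does not prevent a closed form, as the formulas of [6] show. The obstruction here comes from infinitely many passages.

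Our algebraic argument follows the pattern of Hölder's theorem on the Gamma function [12]; see [13] for analogues in iteration theory. A difference is that the substitution in our functional equation involves the unknown function itself.

Sections 2–4 construct the nearly collinear optimal trajectories and derive this equation. Section 5 shows that its solution is not differentially algebraic, and Section 6 proves the theorems.

## 2. EXTREMALS AND THE FULLER CYCLE

In this section we write the maximum principle as one equation of fourth order and study its collinear solutions. Primes denote derivatives in the reversed time $s$, and the *jet* of $z$ is $(z,z',z'',z''')$. The equation is

$$z''''=-\frac{z}{\|z\|},\qquad x=z'',\quad y=-z''',\quad u=z''''. \tag{4}$$

**Lemma 1.** *Let $z$ be a solution of (4) without zeros on $(0,S]$ whose jet tends to zero as $s\to0$. Then $(x,y)$, run in the time $t=S-s$ and continued by zero, is the unique optimal trajectory from its initial state. The vector $(z'(S),z(S))$ is a subgradient of $V$ at that state.*

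*Proof.* Let $\Delta x,\Delta y,\Delta u$ be the increments to another admissible trajectory, with arbitrary initial state. The cost increases by at least

$$\int_0^S\langle x,\Delta x\rangle\,dt=\langle z'(S),\Delta x(0)\rangle+\langle z(S),\Delta y(0)\rangle+\int_0^S\langle z,\Delta u\rangle\,dt,$$

and by strictly more unless $\Delta x\equiv0$. The last integrand is nonnegative, since $u$ minimizes $\langle z,\cdot\rangle$ over the disc. ∎

Put $W_{ij}=z^{(i)}\wedge z^{(j)}$, where $\wedge$ is the determinant. We call a solution an *extremal* if the first integrals

$$H=\langle z',z'''\rangle-\tfrac12\|z''\|^2+\|z\|,\qquad L=W_{03}-W_{12} \tag{5}$$

vanish. Rotations and the scalings $z(s)\mapsto\nu^4z(s/\nu)$ preserve extremals.

Whenever $z''''=-qz$ with a scalar $q>0$ and $L=0$, we have

$$W_{01}'=W_{02},\quad W_{02}'=2W_{12},\quad W_{12}'=W_{13},\quad W_{13}'=W_{23}+qW_{01},\quad W_{23}'=qW_{02}. \tag{6}$$

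If these five quantities have the same strict sign at some point, their moduli therefore increase from there on. Monotonicity of this kind is classical for fourth-order equations [14].

### 2.1. A Cross-Section

Let $\Pi$ be the set of jets of extremals with $\langle z'',z'''\rangle=0$ and $\langle z,z''\rangle>0$. After a rotation and a scaling, such a jet has the form

$$z=(a,g),\quad z'=(b,a\varepsilon),\quad z''=(1,0),\quad z'''=(0,-\varepsilon),\qquad \sqrt{a^2+g^2}=\tfrac12+a\varepsilon^2.$$

For $|\varepsilon|<1$ and $|g|<1/2$ the last equation has exactly one root $a>0$. The jet is then determined, up to rotation and scaling, by the invariants

$$b=\frac{\langle z',z''\rangle}{\|z''\|^{5/2}},\qquad \varepsilon=-\frac{W_{23}}{\|z''\|^{3/2}},\qquad g=-\frac{W_{02}}{\|z''\|^{3}}. \tag{7}$$

The normalized state is $(e_1,\varepsilon e_2)$. If Lemma 1 applies, $g$ is a subgradient of $v$ at $\varepsilon$.

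### 2.2. Collinear Solutions

A scalar solution with $H=0$ and a zero of slope 1 at $s=0$ is given, for small $\pm s>0$, by

$$p_\pm(s)=s+\frac{Xs^2}{2}+\frac{X^2s^3}{12}\mp\frac{s^4}{24}.$$

Fuller's self-similar solution [1, 2] is obtained as follows. Define $\lambda>1$ by $\lambda+\lambda^{-1}=(3+\sqrt{33})/2$, and put

$$X_*^3=8\,\frac{\lambda^2+1}{\lambda^2-1}\approx8.996,\qquad \tau=\frac{(1+\lambda)X_*^2}{2}.$$

For $X=X_*$, direct substitution gives

$$p_+(s)=-\lambda^4p_-\Big(\frac{s-\tau}{\lambda}\Big), \tag{8}$$

and $p_+>0$ on $(0,\tau)$ by Descartes' rule of signs.

For $X$ near $X_*$, the solution $(p_\pm,0)$ meets $\Pi$ at $s_\pm=\pm X^2/2$. Let $b_\pm(X)$ be the value of $b$ there. By (8), $b_+(X_*)=b_-(X_*)$. Also

$$b_-(X)=\frac{12-(X^3-6)^2}{24\,(X^4/8-X)^{3/2}}.$$

At $X_*$ the numerator is positive and decreasing, while the denominator is positive and increasing. Hence $b_-'(X_*)\ne0$.

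A small component $w$ transverse to the line of motion obeys, to first order,

$$w''''=-w/|p_\pm|,\qquad \pm s>0. \tag{9}$$

The point $s=0$ is a regular singularity. Let $\psi_\pm=s^3/6+\cdots$ be the holomorphic solution vanishing to third order. Let $\phi_\pm$ be the solution with

$$\phi_\pm(0)=1,\qquad\phi_\pm'(0)=0,\qquad\phi_\pm''(0)=-X^2/2,\qquad \phi_\pm'''(s)\pm\log|s|\to0.$$

By the Frobenius method, $\phi_\pm\pm\psi_\pm\log|s|$ is holomorphic at $s=0$. All these functions extend holomorphically in $X$, with $|p_\pm|$ read as $\pm p_\pm$.

For a solution $w$ of (9), form the $W_{ij}$ of the pair $(p_\pm,w)$ and put

$$M_\pm(w)=\Big(\frac{W_{23}}{|p_\pm''|^{3/2}},\frac{W_{02}}{|p_\pm''|^{3}}\Big)\Big|_{s=s_\pm},\qquad \mathbf a_\pm=M_\pm(\phi_\pm),\quad \mathbf c_\pm=M_\pm(\psi_\pm).$$

**Lemma 2.** *Let $X=X_*$. Then $\det(\mathbf a_\pm,\mathbf c_\pm)>0$. The five quantities in (6) for the pair $(p_+,\psi_+)$ are positive on $(0,\tau)$. Finally, $\mathbf c_+=-\gamma(\mathbf a_-+\mu\mathbf c_-)$ for some $\gamma>0$ and $\mu\in\mathbb R$.*

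*Proof.* The bracket

$$[w_1,w_2]=w_1w_2'''-w_1'w_2''+w_1''w_2'-w_1'''w_2$$

of two solutions of (9) is constant, and $[p,w]$ is the value of $L$ for the pair $(p,w)$. Letting $s\to0$ gives $[p,\phi]=[p,\psi]=0$ and $[\phi,\psi]=1$ for either sign.

Subtract multiples of $p$ from $\phi$ and $\psi$ so that their second derivatives vanish at $s_\pm$. This changes neither the brackets nor the $W_{ij}$. Now $W_{23}=p''w'''$ and $W_{02}=-p''w$ at $s_\pm$, whence

$$\det(\mathbf a_\pm,\mathbf c_\pm)=|p_\pm''|^{-5/2}[\phi_\pm,\psi_\pm]>0.$$

For $(p_+,\psi_+)$ the five quantities behave as $s^3/3,\ s^2,\ s,\ 1,\ X_*$ when $s\downarrow0$. By (6) they are positive and increasing on $(0,\tau)$. In particular $W_{01}(\tau-)=\lambda^3\psi_+(\tau-)>0$.

Write $\mathbf c_+=\gamma_1\mathbf a_-+\gamma_2\mathbf c_-$ and put

$$\tilde w(s)=-\lambda^4(\gamma_1\phi_-+\gamma_2\psi_-)\big((s-\tau)/\lambda\big).$$

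By (8), $\tilde w$ solves (9) on $(0,\tau)$, with $[p_+,\tilde w]=0$ and $M_+(\tilde w)=\mathbf c_+$. The solutions having zero bracket with $p_+$ are spanned by $p_+,\phi_+,\psi_+$, and on this space the kernel of $M_+$ is $\mathbb Rp_+$. Hence $\tilde w-\psi_+\in\mathbb Rp_+$. It follows that $-\lambda^4\gamma_1=\psi_+(\tau-)>0$. ∎

## 3. PASSAGE NEAR A SWITCHING POINT

In this section we follow an extremal that misses $z=0$ by a small distance $\eta=2e^{-\ell}$. Write $z=(p,w)$ and prescribe

$$z(0)=(0,\eta),\quad z'(0)=(1,0),\quad z''(0)=(X,-\eta Y),\quad z'''(0)=(Y,\eta\kappa). \tag{10}$$

Then $L=0$, and $H=0$ determines $Y=X^2/2+O(\eta)$ as a holomorphic function of $X$ and $\eta$.

We shall have to differentiate asymptotic formulas arbitrarily often. We therefore take complex parameters, with $\ell$ in the sector

$$\Omega_R=\{\ell:\ |\operatorname{Im}\ell|<\operatorname{Re}\ell-R\}.$$

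Scalar products are extended bilinearly. Put $\delta=e^{-\operatorname{Re}\ell/2}$.

**Lemma 3.** *Let $R$ be large, $\ell\in\Omega_R$, $X$ close to $X_*$ and $|\kappa|<2|\ell|$. The solution (10) continues to two points $s_\pm+O(\delta)$ at which $\langle z'',z'''\rangle=0$. Its jets there are holomorphic in $(\ell,X,\kappa)$, and for $0\le j\le3$ they satisfy*

$$p^{(j)}=p_\pm^{(j)}(s_\pm)+O(\delta),\qquad w^{(j)}=\eta\big[\phi_\pm^{(j)}(s_\pm)+(\kappa\mp\ell)\psi_\pm^{(j)}(s_\pm)+O(\delta)\big]. \tag{11}$$

*For real parameters the continuation is the real solution. Between the two points it has no zeros, and its jet is within $O(\delta)$ of that of $(p_\pm,0)$.*

*Proof.* The reflection $(p,w)(s)\mapsto(-p(-s),w(-s))$ replaces $(X,\kappa)$ by $(-X,-\kappa)$ and exchanges the two signs. It thus suffices to treat the upper sign, with $X$ near $\pm X_*$.

Put $w=\eta\xi$ and $r^2=p^2+w^2$. Fix a small $s_1>0$ and then take $R$ large. The constants in Steps 1 and 2 do not depend on $s_1$. We integrate along the path $s=\eta\sinh\theta$, where $\theta$ runs over the segment from $0$ to

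$$\theta_1=\ell+\log\frac{s_1+\sqrt{s_1^2+\eta^2}}{2}.$$

The path ends at $s=s_1$. Put $\rho=\eta\cosh\theta$ and $h=|\eta|e^{\operatorname{Re}\theta}$, so that $\rho^2=s^2+\eta^2$ and $ds=\rho\,d\theta$. We have $|\arg\theta_1|\le\pi/3$ and $|\theta_1|\le2|\ell|$. Hence $h$ increases from $|\eta|$ to at most $3s_1$, and

$$|s|\le h,\qquad |\rho|\asymp h,\qquad |d\theta|\le2\,dh/h.$$

We use the branch of $r$ close to $\rho$.

*Step 1: a priori bounds.* As long as $|p'''|\le10$ and $|\xi'''|\le5|\ell|$, integration gives

$$p=s+O(h^2),\qquad \xi=1+O(h^2+|\ell|h^3).$$

Since $|\eta|\le h$ and $|\eta||\ell|^2\le1$, it follows that $r^2-\rho^2=O(h^3)$, so $r=\rho(1+O(h))$. The equations $p''''=-p/r$ and $\xi''''=-\xi/r$ now give

$$p'''=Y+O(h),\qquad \xi'''=\kappa-\theta+O(|\ell|h).$$

For small $s_1$ these improve the assumed bounds. The solution therefore exists along the whole path and is holomorphic in the parameters.

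*Step 2: comparison with the limit.* Since $r+p=\eta e^\theta(1+O(h))$, we have

$$1-\frac pr=\frac{w^2}{r(r+p)}=O\big(|\eta|^2|\ell|^2h^{-2}\big).$$

Integration yields $p'''-p_+'''=O(|\eta||\ell|^2)$ and $p-p_+=O(|\eta||\ell|^2h^3)$. With $E=p_+/s=1+O(h)$ we obtain

$$r^2-\rho^2E^2=p^2-p_+^2+\eta^2(\xi^2-E^2)=O(|\eta||\ell|^2h^2).$$

Thus $r=\rho E\,(1+O(|\eta||\ell|^2))$, and

$$\xi'''=\kappa-\theta-\int\frac{\xi-E}{E}\,d\theta+O(|\eta||\ell|^4).$$

Continue $\xi_0=\phi_++(\kappa-\ell)\psi_+$ along the path, using $\log s=\theta-\ell+\log(1-e^{-2\theta})$. This logarithm is real at $s_1$. We have $\xi_0-E=O(|\ell||s|)$ and

$$\xi_0'''=\kappa-\ell-\log s-\int\frac{\xi_0-E}{E}\,\frac{ds}{s}.$$

Because $d\theta-ds/s=-\eta e^{-\theta}d\theta/s$, the difference $\Delta=\xi-\xi_0$ satisfies

$$\Delta'''=\log(1-e^{-2\theta})-\int\frac{\Delta}{E}\,d\theta+O(|\eta||\ell|^4),$$

with $\Delta(0)=\Delta'(0)=0$ and $\Delta''(0)=O(\eta)$.

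The integral of $|\log(1-e^{-2\theta})|\,|ds|$ over the path is $O(|\eta|)$. If $m=\max|\Delta''|$, then $|\Delta|\le Cmh^2$, and so

$$m\le C|\eta||\ell|^4+Cms_1^3.$$

For small $s_1$ this gives $m=O(|\eta||\ell|^4)$. The whole jet of $\Delta$ at $s_1$ then obeys the same bound.

*Step 3: the regular part.* On a complex neighbourhood of the interval from $s_1$ to $s_+$, the function $p_+$ is bounded away from zero. The equations there read

$$p''''=-1+O(w^2),\qquad \xi''''=-(\xi/p)(1+O(w^2)).$$

Gronwall's inequality extends the estimates, with errors $O(|\eta||\ell|^2)$ for $p$ and $O(|\eta||\ell|^5)$ for $\xi$. Finally, $p_+''p_+'''$ has a simple zero at $s_+$, so $\langle z'',z'''\rangle$ has a simple zero within $O(|\eta||\ell|^2)$ of it. All resulting errors are $O(\delta)$. ∎

Let $F_\pm(\ell,X,\kappa)$ be the invariants $(b,\varepsilon,g)$ at the two ends. By (11),

$$F_\pm=\Big(b_\pm(X)+O(\delta),\ -2e^{-\ell}\big[\mathbf a_\pm(X)+(\kappa\mp\ell)\mathbf c_\pm(X)+O(\delta)\big]\Big). \tag{12}$$

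## 4. NEARLY COLLINEAR OPTIMAL TRAJECTORIES

In this section we join infinitely many passages into one trajectory. From now on $\mathbf a_\pm,\mathbf c_\pm$ are evaluated at $X_*$.

By Lemma 2, $\mathbf c_+$ and $\mathbf c_-$ form a basis. Define $\alpha$ and $\ell_0$ by

$$\mathbf a_++\mu\mathbf c_+=\alpha\mathbf c_-+2\ell_0\mathbf c_+.$$

Then $\det(\mathbf a_+,\mathbf c_+)=\alpha\gamma\det(\mathbf a_-,\mathbf c_-)$, so $\alpha>0$. Introduce

$$\kappa=\mu+2f-\ell,\qquad n=\ell-\ell_0-f,\qquad B=2\gamma,\qquad A=\frac{\alpha}{2B}.$$

The principal parts of the brackets in (12) become $-\mathbf c_+/\gamma+2f\mathbf c_-$ for $F_-$, and $\alpha\mathbf c_--2n\mathbf c_+$ for $F_+$.

**Lemma 4.** *For large $R$ there are holomorphic functions $X,f,\Lambda$ on $\Omega_R$, real on the real axis, such that*

$$|X-X_*|\le\delta^{2/3},\qquad |f|\le1,\qquad|\Lambda-\ell-\log(B\ell)|\le1, \tag{13}$$

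$$F_-(\ell,X,\kappa)=F_+(\Lambda,X\circ\Lambda,\kappa\circ\Lambda). \tag{14}$$

*Proof.* The holomorphic triples that are real on the real axis and satisfy (13) form a convex set $\mathcal C$. By Montel's theorem it is compact for locally uniform convergence. For each triple, $\operatorname{Re}(\Lambda-\ell)\ge2\ge|\operatorname{Im}(\Lambda-\ell)|$, so $\Lambda$ maps $\Omega_R$ into itself.

Expanding the last two components of (14) in the basis $\mathbf c_+,\mathbf c_-$, we can write (14) as

$$\begin{aligned}
X&=b_-^{-1}\big(b_+(X\circ\Lambda)+\mathcal E_0\big),\\
\Lambda&=\ell+\log\big(B\,n\circ\Lambda+\mathcal E_1\big),\\
f&=\frac{AB+\mathcal E_2}{B\,n\circ\Lambda+\mathcal E_1}.
\end{aligned} \tag{15}$$

The remainders are holomorphic in $\ell$, real on the real axis, and continuous as functions of the triple. Uniformly on $\mathcal C$ they satisfy $\mathcal E_0=O(\delta)$ and $\mathcal E_1,\mathcal E_2=O(|\ell|^2\delta^{2/3})$.

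By (13), $X\circ\Lambda-X_*=O(|\ell|^{-1/3}\delta^{2/3})$ and $n\circ\Lambda=\ell+O(\log|\ell|)$. The right-hand sides of (15) are therefore

$$X_*+o(\delta^{2/3}),\qquad \ell+\log(B\ell)+o(1),\qquad O(1/|\ell|).$$

For large $R$ they define a continuous map of $\mathcal C$ into itself. The Schauder–Tychonoff theorem gives a fixed point. ∎

Take a real $\ell>R$. For each iterate $\Lambda^k(\ell)$, $k\ge1$, consider the piece of extremal in Lemma 3 with parameters $\Lambda^k(\ell)$, $X(\Lambda^k(\ell))$, $\kappa(\Lambda^k(\ell))$. By (14) and Section 2.1, the right end of piece $k+1$ agrees with the left end of piece $k$ after a rotation and a scaling.

By (8) the scaling factors tend to $1/\lambda<1$, and the unscaled jets are uniformly bounded. The pieces thus join into an extremal on a finite interval whose jet tends to zero at the left end. By Lemma 1 it is optimal.

By (14), its right end has the invariants $F_-(\ell,X(\ell),\kappa(\ell))$. In particular,

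$$(\varepsilon,g)(\ell)=-2e^{-\ell}\big[\mathbf a_-+(\mu+2f)\mathbf c_-+O(\delta^{2/3})\big],\qquad f=\frac{A+o(1)}{\ell}. \tag{16}$$

The bracket tends to $-\mathbf c_+/\gamma$, and both components of $\mathbf c_+$ are positive. By Cauchy's estimates, after enlarging $R$, the map $\ell\mapsto\varepsilon(\ell)$ is an analytic diffeomorphism of $(R,\infty)$ onto an interval $(0,\varepsilon_0)$. The convex function $v$ has the analytic subgradient $g$ on this interval. Hence $v$ is analytic there, and

$$v'(\varepsilon(\ell))=g(\ell). \tag{17}$$

## 5. A THEOREM OF HÖLDER TYPE

In this section we study the asymptotic series of $f$. Up to exponentially small terms, (15) gives the functional equation

$$f(\ell)=\frac{A}{\Lambda-\ell_0-f(\Lambda)},\qquad \Lambda=\ell+\log\frac{AB}{f(\ell)}.$$

### 5.1. Passage to Formal Series

Both $f$ and $\Lambda$ have asymptotic expansions in $\Omega_R$ of the form $\sum_{j\ge j_0}a_j(\log\ell)\ell^{-j}$, with real polynomials $a_j$. Indeed, suppose that they agree with finite sums of this form up to $O(|\ell|^{1/2-N})$, which is true for $N=0$. Then so does $n\circ\Lambda$, which is thus known with relative error $O(|\ell|^{-1/2-N})$. Now (15) gives the same assertion for $N+1$. By Cauchy's estimates, such expansions may be differentiated termwise along the real axis.

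We denote the series by the same letters and regard them as elements of the field

$$K=\mathbb R(\log\ell)((\ell^{-1})),\qquad \partial=d/d\ell.$$

Its field of constants is $\mathbb R$. Substitution of $\Lambda$ for $\ell$ is the field embedding

$$\sigma U=\sum_{j\ge0}\frac{(\Lambda-\ell)^j}{j!}\,\partial^jU,$$

which satisfies $\partial\sigma=(\partial\Lambda)\,\sigma\partial$. In $K$ we have exactly

$$n=\ell-\ell_0-f,\qquad f\,\sigma n=A,\qquad \partial(\Lambda-\ell)=\frac{\partial\sigma n}{\sigma n}. \tag{18}$$

Moreover, $\Lambda-\ell$ equals $\log(B\ell)$ plus terms of negative degree in $\ell$.

We use the following theorem of Ax [15, Theorem 3]. *Let $U_1,\dots,U_k$ and nonzero $E_1,\dots,E_k$ lie in a differential field of characteristic zero, with $\partial U_i=\partial E_i/E_i$. If the $U_i$ are linearly independent over $\mathbb Q$ modulo constants, then these $2k$ elements generate a field of transcendence degree at least $k+1$ over the constants.*

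### 5.2. Algebraic Independence of the Derivatives

**Proposition 1.** *The series $f,\partial f,\partial^2f,\dots$ are algebraically independent over $\mathbb R$.*

*Proof.* Let $J_f$ and $J_n$ be the subfields of $K$ generated over $\mathbb R$ by $f$ and by $n$, respectively, together with their derivatives. Take indeterminates $Z_0,Z_1,\dots$, the derivation $D=\sum Z_{j+1}\,\partial/\partial Z_j$, and the rational functions

$$N_j=\Big(\frac{Z_0}{Z_0-Z_1}D\Big)^j\frac{A}{Z_0}.$$

By (18), $\partial\Lambda=(f-\partial f)/f=\sigma\big(n/(n-\partial n)\big)$. Induction gives the symmetric relations

$$\sigma(\partial^jn)=N_j(f,\dots,\partial^jf),\qquad \partial^jf=\sigma N_j(n,\dots,\partial^jn). \tag{19}$$

The denominators are products of powers of $Z_0$ and $Z_0-Z_1$, and they do not vanish at $f$ or $n$. In particular $\sigma J_n=J_f$. Each $N_j$ depends only on $Z_0,\dots,Z_j$ and does depend on $Z_j$, so the $N_j$ are algebraically independent.

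Suppose the proposition is false. Then $J_f$ and $J_n$ have the same finite transcendence degree $d$.

**Case 1: $\ell$ is algebraic over $J_f$.** Let $\bar J$ be the algebraic closure of $J_f$ in $K$. It contains $\ell$ and $J_n$. It is algebraic over $J_n$, because the transcendence degrees agree. Since $\sigma J_n=J_f$, we get $\sigma\bar J\subset\bar J$. Thus $\bar J$ contains

$$U_k=\sigma^k(\Lambda-\ell),\qquad E_k=\sigma^{k+1}n,\qquad k\ge0,$$

and $\partial U_k=\partial E_k/E_k$ by (18).

If $U=a(\log\ell)\ell^{-j}+\cdots$, then

$$(\sigma-1)U=\log(B\ell)\,(a'-ja)\,\ell^{-j-1}+\cdots.$$

Starting from $U_0=\log(B\ell)+\cdots$, we find that $(\sigma-1)^jU_0$ has degree exactly $-j$ in $\ell$ for every $j$. The leading term of $U_0$ is not constant. Hence $1,U_0,\dots,U_d$ are linearly independent over $\mathbb R$. By Ax's theorem $\bar J$ has transcendence degree at least $d+2$, a contradiction.

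**Case 2: $\ell$ is transcendental over $J_f$.** Since $J_f(\ell)=J_n(\ell)$, it is also transcendental over $J_n$. The polynomial relations among $f,\dots,\partial^df$ are the multiples of one irreducible polynomial $P(Z_0,\dots,Z_d)$. Let $Q$ be the corresponding polynomial for $n$. We show that $P$ depends on none of its variables.

*The variable $Z_0$.* The relation

$$Q(\ell-\ell_0-f,\ 1-\partial f,\ -\partial^2f,\dots)=0$$

is a polynomial identity in $\ell$ over $J_f$. Differentiating in this indeterminate shows that $\partial Q/\partial Z_0$ is a relation for $n$. It is therefore divisible by $Q$, and so is zero. In the same way $\partial P/\partial Z_0=0$. After normalization, irreducibility now gives

$$P(Z_1,\dots,Z_d)=Q(1-Z_1,-Z_2,\dots,-Z_d). \tag{20}$$

*A symmetry of $P$.* Define a derivation $\mathcal X=\sum\chi_j\,\partial/\partial Z_j$ by

$$\chi_0=Z_0^2,\qquad \chi_{j+1}=D\chi_j-Z_1Z_{j+1}.$$

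By induction, $\chi_j$ equals $D^j(Z_0^2)$ plus a combination of monomials $Z_aZ_b$ with $a,b\ge1$ and $a+b=j+1$. Direct calculation gives

$$[\mathcal X,D]=-Z_1D,\qquad \mathcal X\frac{Z_0}{Z_0-Z_1}=Z_1\frac{Z_0}{Z_0-Z_1}.$$

Thus $\mathcal X$ commutes with $\frac{Z_0}{Z_0-Z_1}D$. Since $\mathcal XN_0=-A$, we have $\mathcal XN_j=0$ for $j\ge1$.

The nonzero rational function $Q(N_1,\dots,N_d)$ is therefore annihilated by $\mathcal X$. By (19) it vanishes at $f$. Hence it equals $P^k\tilde P$ with $k\ge1$, where $P$ divides neither the numerator nor the denominator of $\tilde P$. Applying $\mathcal X$ shows that

$$P\ \text{ divides }\ \mathcal XP. \tag{21}$$

By the symmetry of (19), $Q$ likewise divides $\mathcal XQ$.

*The variable $Z_1$.* The coefficient of $Z_0$ in $\mathcal XP$ is $2\sum Z_j\,\partial P/\partial Z_j$. Since $P$ is free of $Z_0$, it divides this coefficient, so $P$ is homogeneous. The same holds for $Q$. By (20), $P$ is then homogeneous about both the origin and the point $(1,0,\dots,0)$. Subtracting the two Euler identities gives $\partial P/\partial Z_1=0$.

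*The remaining variables.* Suppose that $P$ is free of $Z_0,\dots,Z_{k-1}$, where $2\le k\le d$. Regard $\mathcal XP$ as a polynomial in these variables. By (21), $P$ divides each of its coefficients. Among the $\chi_j$ with $j\ge k$, the monomial $Z_1Z_{k-1}$ occurs only in $\chi_k$, with coefficient $2$ if $k=2$ and $2k$ otherwise. Hence $P$ divides $\partial P/\partial Z_k$, which must vanish.

By induction $P$ is constant, a contradiction. ∎

## 6. PROOFS OF THE THEOREMS

### 6.1. Proof of Theorem 1

Analyticity was proved in Section 4. Put $G=g/\varepsilon$ and $\varepsilon_1=e^\ell\varepsilon$. By (16), up to exponentially small terms, $\varepsilon_1$ is an affine function of $f$ with nonzero limit, and $G$ is a fractional linear function of $f$. The latter has positive value at $f=0$. It also has positive derivative there, because $\det(\mathbf a_-,\mathbf c_-)>0$. Since $f\sim A/\ell$ and $\ell\sim\log(1/\varepsilon)$, formula (3) follows from (17).

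Suppose that $v$ satisfies an algebraic differential equation on a subinterval. By analyticity it does so on $(0,\varepsilon_0)$. Write

$$\partial_*=\varepsilon\frac{d}{d\varepsilon}=c\,\partial,\qquad c=\Big(\frac{\partial\varepsilon_1}{\varepsilon_1}-1\Big)^{-1}.$$

The functions $G,\partial_*G,\partial_*^2G,\dots$ lie in a field of finite transcendence degree. Some finite set of them therefore satisfies a nonzero polynomial relation with real coefficients. This relation passes to their asymptotic expansions.

Consequently the field $J=\mathbb R(G,\partial_*G,\dots)\subset K$ has finite transcendence degree. It is stable under $\partial_*$ and contains $f$ and $\varepsilon_1$. It also contains $c=\partial_*\varepsilon_1/\varepsilon_1-1$. Hence $J$ is stable under $\partial$ and contains all derivatives of $f$, contrary to Proposition 1. ∎

### 6.2. Proof of Theorem 2

*Construction of $\mathcal B$.* Let $\mathcal S$ be the set of jets obtained by rotations and scalings from the right ends of the extremals of Section 4. It is a connected three-dimensional analytic manifold. It projects diffeomorphically onto an open part of the hypersurface $\langle x,y\rangle=0$, to which the flow is transversal.

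Each jet in $\mathcal S$ is, up to symmetry, the right end of a passage with $\kappa-\ell\to-\infty$ as $R\to\infty$. By (11) and Lemma 2, the five quantities in (6) are negative on $\mathcal S$ for large $R$. Their moduli increase with $s$, and in particular $W_{01}$ stays away from zero. The solution starting from $j\in\mathcal S$ at $s=0$ therefore has no zeros and exists for all $s>0$. Lemma 1 applies to all these extended extremals.

Put $\Phi(j,s)=(z''(s),-z'''(s))$ and $\mathcal B_+=\Phi(\mathcal S\times(0,\infty))$. Let $\mathcal B$ be the union of $\mathcal B_+$ and its mirror image. The set $\mathcal B_+$ is connected. It contains the states $(e_1,\varepsilon e_2)$, $0<\varepsilon<\varepsilon_0$, since the crossing of $\Pi$ with parameter $\ell$ is preceded by the crossing with parameter $\Lambda(\ell)$.

*Openness and* (b). The map $\Phi$ is a local diffeomorphism at $s=0$. By Lemma 1, $V$ is analytic near the corresponding states, with gradient $(z',z)$.

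A vector in the kernel of $d\Phi$ at $(j,S)$ gives a solution $\zeta$ of the variational equation $\zeta''''=-\mathcal H\zeta$ with $\zeta''(S)=\zeta'''(S)=0$. Here $\mathcal H\succeq0$ is the Hessian of the norm at $z$. The function $I=\langle\zeta',\zeta''\rangle-\langle\zeta,\zeta'''\rangle$ satisfies

$$I'=\|\zeta''\|^2+\langle\zeta,\mathcal H\zeta\rangle,\qquad I(S)=0.$$

Also $I(0)\ge0$, since $I(0)$ is the Hessian of the convex function $V$ evaluated on the variation of the state. Hence $\zeta''\equiv0$. The vector thus lies in the kernel of $d\Phi$ at $s=0$ and is zero.

So $\Phi$ is a local diffeomorphism for all $s\ge0$. The set $\mathcal B$ is open, and Lemma 1 gives (b), with $\nabla V=(z',z)$ and $\hat u=-z/\|z\|$.

*Proof of* (a). As observed in [6], the nonzero Gram matrices of $(x,y)$, taken modulo scaling, form a closed disc. Its boundary represents the collinear states. The image of $\mathcal B$ lies in the interior, since $W_{23}\ne0$ on $\mathcal B$.

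For $\ell>R$, take the piece of trajectory between the crossings of $\Pi$ with parameters $\Lambda(\ell)$ and $\ell$, and close it up along the curve $(e_1,\varepsilon e_2)$. This gives a continuous family of loops $\Gamma_\ell$ in the image of $\mathcal B$. By Lemma 3, as $\ell\to\infty$ they converge uniformly to the loop traced by $p_\pm$ on $[s_-,s_+]$. That loop runs once around the boundary, since $x$ changes sign and $y$ vanishes only at the ends.

Fix $\ell_1>R$. An interior point close enough to the boundary has winding number $0$ with respect to $\Gamma_{\ell_1}$, and $\pm1$ with respect to the limit loop. It therefore lies on some $\Gamma_\ell$.

*Proof of* (c). By symmetry it suffices to consider $\mathcal B_+$. If $V$ is differentially algebraic on an open subset, then finitely many derivatives $\partial^jV/\partial y_2^j$ satisfy a nonzero polynomial relation with constant coefficients. By analyticity the relation holds on all of $\mathcal B_+$. Its restriction to the states $(e_1,\varepsilon e_2)$ contradicts Theorem 1.

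Suppose next that $u=\hat u$ is differentially algebraic on an open subset. Then so is its derivative $u'$ along the flow. With $r=\|z\|$ and $z=-ru$, the conditions $L=H=0$ read

$$r'\,u\wedge x+r\,(u'\wedge x+u\wedge y)=0,\qquad r'\langle u,y\rangle+r\,(\langle u',y\rangle+1)=\tfrac12\|x\|^2.$$

Here $u\wedge x=-W_{02}/r\ne0$, and in particular $x\neq0$. The first equation expresses $r'/r$ rationally in $x,y,u,u'$, and the second then expresses $r$. Thus $\nabla V=(z',z)$ is differentially algebraic, and so is $V$. This has been excluded.

Finally, suppose that $T$ is differentially algebraic on an open subset. Then

$$\langle\nabla_xT,y\rangle+\langle\nabla_yT,\hat u\rangle=-1,\qquad\|\hat u\|=1.$$

The gradient $\nabla_yT$ cannot vanish identically, since otherwise a linear function of $y$ would equal $-1$ on an open set. Where $\nabla_yT\ne0$, these equations make $\hat u$ algebraic over the field generated by the coordinates and the derivatives of $T$. Hence $\hat u$ is differentially algebraic, which has also been excluded. ∎

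## 7. CONCLUSIONS

Problem (1) and the time-optimal problem of [6] have the same dynamics and the same symmetries, but only the latter admits a finite formula of the kind considered here. The reason lies near the collinear states. Each switching of the scalar problem becomes a near miss that contributes a logarithm, and the infinite sequence of near misses produces a functional equation whose solution is not differentially algebraic.

Theorem 1 holds unchanged for control in a Euclidean ball of any dimension at least two. Indeed, orthogonal projection onto the plane of the initial data preserves admissibility and does not increase the cost.

We make no claim about states outside $\mathcal B$, in particular about the spirals. The theorems also do not exclude representations by infinite series, by integrals depending on parameters, or by functions such as $\Gamma$ that are themselves differentially transcendental. It would be interesting to know for which convex control sets and which running costs $\|x\|^p$ the Bellman function is piecewise differentially algebraic.
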